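# Laplacian Drifting Toward a Dataset is Conservative Only at Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Drifting models train a one-step generator by moving its samples along a field $V_{p,q}$ built from the data distribution $p$ and the generated distribution $q$. Franz et al. showed that this field can fail to be conservative. We ask for which pairs $(p,q)$ it fails. Take the default Laplacian kernel, or any half-integer Matérn kernel, in dimension $n\ge3$. We prove that for **every** finite dataset $p$ not contained in a line and **every** probability measure $q$, the field is conservative if and only if $q=p$. It cannot even be curl-free on an open set without vanishing there. The same holds for generic smooth targets, so the curl alone identifies the data. For $n\ge2$ and all kernels with exponential tails, we classify the conservative pairs whose supports are compact and have zero $(n-1)$-dimensional measure: either $p=q$, or both are point masses. Examples show that this dimension threshold is optimal and that genericity is needed for smooth targets.

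## 1 Introduction

Drifting [1] trains a generator $f_\theta$ by regressing its outputs onto displaced copies of themselves:

$$
\mathcal L^{\rm drift}(\theta)=\mathbb E_\epsilon\big\|f_\theta(\epsilon)-\operatorname{sg}\big(f_\theta(\epsilon)+V_{p,q_\theta}(f_\theta(\epsilon))\big)\big\|^2 .
$$

Here $\operatorname{sg}$ stops gradients and $q_\theta$ is the law of $f_\theta(\epsilon)$. If the drift field $V_{p,q_\theta}$ is a gradient, the training step descends a scalar potential.

Franz et al. [2] showed that it need not be one. They exhibit planar configurations with nonzero curl, lift them to higher dimensions, and trace the curl to the normalization of the field. They also single out the Gaussian as the radial kernel for which this normalization is harmless. Their negative result is an existence statement: *some* pairs $(p,q)$ have curl. During training, however, $p$ is fixed and $q$ is whatever the generator produces. Given the data, which $q$ make the field conservative?

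We show that for Laplacian drifting the answer is typically $q=p$ alone. Table 1 lists the results. The first two rows place no assumption on the support, density or moments of $q$. They also strengthen identifiability for these targets. Lee and Chun [3] deduce $q=p$ from $V_{p,q}=0$, whereas we need only $\operatorname{curl}V_{p,q}=0$.

**Table 1: When the drift field is conservative.** All statements hold at every fixed bandwidth.

| Kernel | Distributions | Conservative exactly when | Result |
|---|---|---|---|
| Half-integer Matérn, $n\ge3$ | $p$ finitely supported and not collinear, $q$ arbitrary | $q=p$ | Theorem 2(a) |
| Half-integer Matérn, $n\ge3$ | $p$ generic, $q$ arbitrary | $q=p$ | Theorem 2(b) |
| Exponential tail, $n\ge2$ | Compact $\mathcal H^{n-1}$-null supports | $q=p$, or two point masses | Theorem 8 |
| Decreasing and non-Gaussian, $n\ge2$ | At most $n$ affinely independent atoms in total | $q=p$, or two point masses | Proposition 9 |

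The two theorems have different mechanisms. The first is local: zero curl forces the kernel density estimates of $q$ to be functions of those of $p$, which overdetermines an elliptic equation. The second works at infinity, where zero curl becomes an identity between moment generating functions.

## 2 Background

**Kernels.** We consider positive continuous radial kernels, written $k(r)$ with $r=|x-y|$. Following [2], the *sharp* and *flat* kernels satisfy $(k^\#)'=-rk$ and $k^\flat=-k'/r$. We set

$$\rho=k^\#/k,\qquad h=k^\flat/k .$$

**Drift fields.** For probability measures $p,q\in\mathcal P(\mathbb R^n)$, the field of [1] is

$$
V_{p,q}=b_p-b_q,\qquad b_p(x)=\frac{\mathbb E_{y\sim p}[k(|x-y|)\,y]}{\mathbb E_{y\sim p}[k(|x-y|)]}.
$$

We abbreviate the kernel density estimates and their sharp versions by

$$u=k*p,\qquad A=k^\#*p,\qquad v=k*q,\qquad B=k^\#*q .$$

As observed in [2], $V_{p,q}=\nabla A/u-\nabla B/v$.

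**Matérn kernels.** Rescaling space changes only the bandwidth, so we fix the exponential decay rate to one. For $\nu\in\{\frac12,\frac32,\dots\}$, the Matérn kernel and its sharp are $k=P(r)e^{-r}$ and $k^\#=P^\#(r)e^{-r}$. The polynomials $P$ and $P^\#$ have positive coefficients and degrees $\nu-\frac12$ and $\nu+\frac12$, and $k^\flat>0$ [2]. The Laplacian is the case $\nu=\frac12$. Hence

$$
\rho,\ h\ \text{ are positive rational functions on }(0,\infty),\qquad \rho\to\infty,\quad h\to0\quad\text{as }r\to\infty. \tag{1}
$$

On $\mathbb R^n$, the kernel $k$ is Lipschitz and $k^\#$ is $C^2$ with bounded derivatives up to order two. With $\kappa=n+2\nu$,

$$
(1-\Delta)k^\#=\kappa k,\qquad\qquad \Delta k=k-(\kappa-2)k^\flat\quad(r>0). \tag{2}
$$

The first identity is the companion-elliptic relation of [3]. It is equivalent to $k^\#=2\nu k-rk'$. Differentiating gives $k''=k+(2\nu-1)k'/r$, which yields the second. Thus, for all $p$ and $q$, the functions $A,B$ are $C^2$, the functions $u,v$ are positive and Lipschitz, and

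$$
\Delta A=A-\kappa u,\qquad \Delta B=B-\kappa v. \tag{3}
$$

For $s>0$, let $G_s$ be the Bessel kernel, the positive integrable function with Fourier transform $(1+|\xi|^2)^{-s}$. Then $k^\#$ is a positive multiple of $G_{1+\kappa/2}$.

**Conservatism.**

**Definition 1.** A continuous field is *conservative* if it is the gradient of a function on $\mathbb R^n$. It is *curl-free* on an open set $\Omega$ if its distributional Jacobian is symmetric there.

The two notions agree for $\Omega=\mathbb R^n$. Matérn drift fields are locally Lipschitz, so they are curl-free on $\Omega$ exactly when

$$
\frac{\nabla u\wedge\nabla A}{u^2}=\frac{\nabla v\wedge\nabla B}{v^2}\qquad\text{a.e. on }\Omega. \tag{4}
$$

For $p=\sum_{i=1}^Nw_i\delta_{y_i}$, put $\xi_i=x-y_i$, $r_i=|\xi_i|$, $z_i=w_ik(r_i)$, $\rho_i=\rho(r_i)$ and $h_i=h(r_i)$. Away from the atoms,

$$
u=\sum z_i,\qquad A=\sum\rho_iz_i,\qquad \nabla A=-\sum z_i\xi_i,\qquad \nabla u=-\sum h_iz_i\xi_i, \tag{5}
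$$

and therefore

$$
\nabla u\wedge\nabla A=\sum_{i<j}z_iz_j(h_i-h_j)\,\xi_i\wedge\xi_j. \tag{6}
$$

## 3 The Curl Vanishes Only at Equilibrium

Throughout this section, $n\ge3$ and $k$ is a half-integer Matérn kernel. Call a probability measure *tame* if it has a $C^\infty$ density, possibly zero, on some dense open set. This covers smooth and piecewise smooth densities, all measures with nowhere dense support, and finite mixtures of these.

**Theorem 2.** *Let $p$ be one of the following.*

*(a) A finitely supported probability measure whose support is not contained in a line.*

*(b) A mixture $(1-\varepsilon)p_1+\varepsilon p_0$. Here $p_1$ is any tame measure, and $p_0$ is a measure as in (a) or its convolution with a sufficiently narrow Gaussian. The weight $\varepsilon\in[0,1]$ lies outside a countable set depending only on $k,p_0,p_1$.*

*Then the following hold for every $q\in\mathcal P(\mathbb R^n)$ and every open set $\Omega$.*

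*(i) $V_{p,q}$ is curl-free on $\Omega$ if and only if $V_{p,q}=0$ on $\Omega$.*

*(ii) If $\Omega$ is connected and $\overline\Omega$ contains the supports of $p$ and $q$, these conditions are equivalent to $q=p$.*

*In particular, $V_{p,q}$ is conservative if and only if $q=p$.*

We isolate a condition on $p$ alone, called rigidity, that implies (i) and (ii). We then verify it in cases (a) and (b).

### 3.1 A Curl-Free Drift is Overdetermined

A *fiber* is a level set of the map $(A,u):\mathbb R^n\to\mathbb R^2$. Wherever $A$ is smooth, so is $u$ by (3), and we define

$$
\mathbf f=\big(\Delta u,\ |\nabla A|^2,\ \nabla A\cdot\nabla u,\ |\nabla u|^2\big),\qquad
X_Ig=\det\frac{\partial(A,u,g)}{\partial(x_i,x_j,x_l)}\quad\text{for }I=(i,j,l).
$$

The vector fields $X_I$ annihilate $A$ and $u$. They all vanish where $\nabla u\wedge\nabla A=0$. Elsewhere they span the tangent space of the fiber, which has dimension $n-2$.

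**Definition 3.** A point $x$ is *nondegenerate* if $A$ is $C^\infty$ near $x$ and the vectors $X_{I_1}\cdots X_{I_m}\mathbf f(x)$, $m\ge1$, span $\mathbb R^4$. The target $p$ is *rigid* if its nondegenerate points are dense.

Nondegeneracy is the nonvanishing of some $4\times4$ determinant, so it is an open condition. At a nondegenerate point we have $\nabla u\wedge\nabla A\neq0$. Moreover, no combination $c\cdot\mathbf f$ with $c\ne0$ is constant on the fiber near such a point, since $c$ would be orthogonal to all the vectors in the definition.

**Proposition 4.** *If $p$ is rigid, then (i) and (ii) hold for every $q$ and $\Omega$.*

*Proof.* Suppose $V_{p,q}$ is curl-free on $\Omega$, and let $x_0\in\Omega$ be nondegenerate. Near $x_0$, choose smooth coordinates $(A,u,t)$, with $t\in\mathbb R^{n-2}$, that range over a box of nondegenerate points in $\Omega$.

By (4), $\nabla v\wedge\nabla B$ is a.e. a nonzero multiple of $\nabla u\wedge\nabla A$. So $\nabla B$ and $\nabla v$ lie a.e. in the span of $\nabla A$ and $\nabla u$. Since $B$ and $v$ are Lipschitz, they do not depend on $t$. Write $B=F(A,u)$ with $F\in C^2$. The chain rule gives

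$$
\Delta B-F_A\,\Delta A=(F_u,\ F_{AA},\ 2F_{Au},\ F_{uu})\cdot\mathbf f .
$$

By (3), the left side is constant on each fiber in the box. So is the coefficient vector on the right, and nondegeneracy forces this vector to vanish. Hence $B=\lambda A+\mu$ for constants $\lambda,\mu$, and (3) gives $v=\lambda u+\mu/\kappa$.

Substituting into (4) gives $v=|\lambda|u$. Since $u$ is nonconstant and $v>0$, we obtain $\lambda>0$ and $\mu=0$. Thus $\nabla(B/A)=0$ on a dense subset of $\Omega$, and by continuity on all of $\Omega$. On each component of $\Omega$ we therefore have $B=\lambda A$, then $v=\lambda u$ by (3), and so $V_{p,q}=0$. This proves (i), whose converse is trivial.

Under the assumptions of (ii), $k^\#*(q-\lambda p)$ vanishes on $\overline\Omega$, which contains the support of $q-\lambda p$. Hence

$$
0=\int k^\#*(q-\lambda p)\,d(q-\lambda p)=(2\pi)^{-n}\int\widehat{k^\#}\,|\hat q-\lambda\hat p|^2\,d\xi .
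$$

As $\widehat{k^\#}>0$, we get $q=\lambda p$, and comparing masses gives $\lambda=1$. Conversely, $V_{p,p}=0$. ∎

### 3.2 Datasets are Rigid

**Proposition 5.** *If $p$ is finitely supported and its support is not contained in a line, then almost every point is nondegenerate.*

*Proof sketch.* On a fiber, the quantities $z_i$ satisfy two linear equations, by (5). Degeneracy would add a third equation, of degree at most two. The Ax–Schanuel theorem shows that on a typical fiber every such equation must follow from the linear ones. A computation with three non-collinear atoms shows that this one does not. Appendix A contains the complete proof.

### 3.3 Rigidity is Generic

**Proposition 6.** *The targets in Theorem 2(b) are rigid.*

*Proof.* First take a measure as in (a), and fix a nondegenerate point $x$ with a determinant witnessing this. Convolving the measure with a Gaussian makes $A$ real-analytic on $\mathbb R^n$. As the variance tends to zero, each derivative at $x$ converges to its original value, because the original $A$ is bounded and is smooth near $x$. For small variance the determinant is therefore nonzero at $x$, and by analyticity on a dense set. So $p_0$ is rigid in both cases.

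Next, $k^\#*p_1$ is smooth wherever $p_1$ has a smooth density. To see this, split $p_1$ with a cutoff and use that every derivative of $k^\#$ is bounded away from the origin. Choose a countable dense set of points that are nondegenerate for $p_0$ and near which $k^\#*p_1$ is smooth.

At each of these points, take a determinant witnessing nondegeneracy for $p_0$ and evaluate it for $(1-\varepsilon)p_1+\varepsilon p_0$. Since $A$ and $u$ are linear in the measure, the result is a polynomial in $\varepsilon$. It is nonzero at $\varepsilon=1$, so it has finitely many roots. Outside the union of these root sets, the mixture is rigid. ∎

Propositions 4–6 prove Theorem 2. The theorem also has an approximate form.

**Corollary 7.** *Let $p$ be rigid and let $(q_j)$ be tight. If $\operatorname{curl}V_{p,q_j}\to0$ in the sense of distributions, then $q_j\to p$ weakly.*

*Proof.* Let $q$ be the weak limit of a subsequence. The functions $k*q_j$ and $\nabla k^\#*q_j$ are uniformly Lipschitz and converge pointwise along it. Hence $V_{p,q_j}\to V_{p,q}$ locally uniformly. So $V_{p,q}$ is curl-free, and $q=p$. ∎

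## 4 Low-Dimensional Supports

Data are often modeled as lying on a low-dimensional set, and a generator with few latent variables produces such a set. In this regime we obtain a complete classification. It includes the plane and does not use the Matérn structure.

Say that $k$ has an *exponential tail* if, after rescaling, $k(r+t)/k(r)\to e^{-t}$ as $r\to\infty$, locally uniformly in $t$. Examples are Matérn kernels of any order $\nu>0$ and finite positive sums of Laplacian kernels. We write $\mathcal H^{n-1}$ for Hausdorff measure.

**Theorem 8.** *Let $n\ge2$ and let $k$ have an exponential tail. Let $p$ and $q$ have compact supports of zero $\mathcal H^{n-1}$-measure. Then $V_{p,q}$ is conservative if and only if $p=q$ or both are point masses.*

*Proof sketch.* Let $M_p(\xi)=\mathbb E_pe^{\xi\cdot y}$ and $L=\log(M_p/M_q)$. Far away in the direction $\omega$, the drift tends to $\nabla L(\omega)$. Conservatism forces $L-\omega\cdot\nabla L$ to be constant on the unit sphere. This equates a logarithm with a meromorphic function, and complex analysis then makes $L$ affine on the sphere. For supports this small, it follows that $p$ is a translate of $q$. Finally, only a point mass has a conservative drift toward a nontrivial translate of itself. Appendix B contains the complete proof.

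**Minibatches and other kernels.** When there are no more samples than dimensions, an elementary argument covers further kernels, including the rational quadratic.

**Proposition 9.** *Let $n\ge2$, and let $k$ be non-Gaussian and $C^1$ on $(0,\infty)$ with $k'<0$. Let $p=\sum w_i\delta_{y_i}$ and $q=\sum w_i'\delta_{y_i}$, with zero weights allowed, where $y_1,\dots,y_N$ are affinely independent and $N\le n$. Then $V_{p,q}$ is conservative if and only if $p=q$ or both are point masses.*

*Proof.* In the two listed cases the field is constant. Conversely, suppose it is conservative and, by symmetry, that $w_1w_2>0$. Equations (4)–(6) hold away from the atoms, with any antiderivative of $-rk$ as $k^\#$. Off the affine hull of the atoms the vectors $\xi_i$ are linearly independent. Comparing coefficients of $\xi_1\wedge\xi_2$ there gives

$$(h_1-h_2)\big(w_1w_2/u^2-w_1'w_2'/v^2\big)=0 .$$

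Every pair $(r_1,r_2)$ with $|r_1-r_2|<|y_1-y_2|<r_1+r_2$ is attained. So $h_1\equiv h_2$ would make $h$ locally constant and $k$ Gaussian. Hence $h_1\ne h_2$ on a nonempty open set off the hull, and there $v=\lambda u$ for a constant $\lambda$. Taking gradients gives $\sum_i(w_i'-\lambda w_i)k^\flat(r_i)\xi_i=0$. Thus $w'=\lambda w$ and $q=p$. ∎

## 5 The Exceptions

**Spheres.** If $p$ is rotation invariant about a point, then $b_p(x)-x$ is a radial field about that point, so $b_p$ is conservative. Uniform measures on any two $(n-1)$-spheres therefore have a conservative drift. So "zero" cannot be replaced by "finite" in Theorem 8.

**Smooth targets.** Exceptions need not have any global symmetry. In particular, Theorem 2 does not extend to all smooth targets, or even to all asymmetric ones.

**Proposition 10.** *For every half-integer Matérn kernel and $n\ge2$, there are smooth positive densities $p\ne q$ such that $p$ has no Euclidean symmetry and $V_{p,q}$ is conservative and nonzero.*

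*Proof.* Take a smooth function $f>0$ without symmetries that is constant on the unit ball and equals $|x|^{-n-1}$ for large $|x|$. Let $\tilde f=f+\beta>0$, where $\beta\ne0$ is smooth and radial, has integral zero, and is supported in the open unit ball. Each derivative of $f$ or $\tilde f$ is bounded by a multiple of the function itself.

Put $s=1+\kappa/2$ and fix an integer $m>s$. For small $\varepsilon$, the functions

$$p=C\,G_{m-s}*(1-\Delta)^m[f(\varepsilon\,\cdot)],\qquad q=C\,G_{m-s}*(1-\Delta)^m[\tilde f(\varepsilon\,\cdot)]$$

are smooth and positive, and a single constant $C$ normalizes both. Then $A=C'f(\varepsilon\,\cdot)$ and $B=C'\tilde f(\varepsilon\,\cdot)$ for some $C'>0$.

By (3), the drift vanishes outside the support of $\beta(\varepsilon\,\cdot)$. On $|x|<1/\varepsilon$ it equals the nonzero radial field $-\nabla B/v$. It is therefore radial on $\mathbb R^n$, hence conservative. Any symmetry of $p$ would be a symmetry of $A$, which has none. ∎

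## 6 Related Work

**Non-conservative drifting.** The closest work is [2], whose question and sharp–flat notation we adopt. Balasubramanian [4] relates the circulation of Laplacian drifting to derivatives of the local scale $A/u$. Gretton et al. [5] give a two-point example with nonzero curl for a Sinkhorn-type variant. Stéphanovitch and Aamari [6] show that even Gaussian drifting is not the Wasserstein gradient flow of a $C^2$ functional, which concerns the dependence on $q$ rather than on $x$. These results do not determine the conservative pairs.

**Mean shift and scores.** The sharp kernel is the *shadow* in Cheng's analysis of mean shift [7], where the special role of the Gaussian already appears. Score interpretations of drifting are developed in [8, 9]. Gribonval and Nikolova [10] study noise models whose posterior mean is a proximity operator for every prior. We instead fix the kernel and classify the distributions.

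**Identifiability.** Lee and Chun [3] prove that $V_{p,q}\equiv0$ implies $p=q$ for Matérn kernels, and that tight sequences with vanishing drift converge. We use their elliptic relation. Their results cover all targets. Theorem 2 and Corollary 7 reach the same conclusions from the curl alone for rigid targets, and Section 5 shows that some restriction on the target is then unavoidable.

## 7 Conclusion

For Laplacian drifting toward a non-collinear dataset in dimension at least three, the field has curl at every generated distribution other than the data. It agrees with a gradient on an open set only if it vanishes there. A potential-based method, such as the sharp normalization of [2], therefore follows a different field at every non-equilibrium state.

**Limitations and future work.** As in [2], conservatism here is a property of the field on the ambient space, whereas a training step evaluates it only at generated samples. Our results are qualitative and do not bound the size of the curl. They concern the field defined in [1], without the further reweighting used in its implementation. For datasets with at least two points that are collinear or lie in $\mathbb R^2$, Theorem 8 settles low-dimensional $q$, but we leave arbitrary $q$ open.

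## Appendix A: Rigidity of Datasets

We use the power series form of the Ax–Schanuel theorem.

**Theorem (Ax [11]).** *If $f_1,\dots,f_N\in\mathbb C[[t_1,\dots,t_d]]$ are linearly independent over $\mathbb Q$ modulo constants, then*

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(f_1,\dots,f_N,e^{f_1},\dots,e^{f_N})\ge N+\operatorname{rank}(\partial f_i/\partial t_j).$$

Let $p=\sum_{i=1}^Nw_i\delta_{y_i}$, with distinct atoms, positive weights, and $y_1,y_2,y_3$ not collinear. Let $U=\mathbb R^n\setminus\{y_1,\dots,y_N\}$.

Since $U$ is connected, the ring $\mathcal R=\mathbb C[x_1,\dots,x_n,r_1,\dots,r_N]$ of analytic functions on $U$ is an integral domain. It is integral over $\mathbb C[x]$. Its fraction field $K$ contains all $\rho_i$ and $h_i$, by (1).

Off the plane through $y_1,y_2,y_3$, the vectors $\xi_1,\xi_2,\xi_3$ are linearly independent. Such points exist because $n\geq3$. In particular, the values of $(r_1,r_2,r_3)$ cover an open subset of $\mathbb R^3$.

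**Lemma 11.** *Let $\Sigma\subset U$ be a germ of a $d$-dimensional real-analytic submanifold on which no nonzero integer combination of the $r_i$ is constant. Then the restrictions to $\Sigma$ of all $x_j$, $r_i$ and $z_i$ generate a field of transcendence degree at least $N+d$ over $\mathbb C$.*

*Proof.* Work over the field of meromorphic germs on $\Sigma$, and let $s$ be the rank of the differentials $dr_i$. Since $z_i=w_iP(r_i)e^{-r_i}$, Ax's theorem gives $\operatorname{trdeg}\mathbb C(r,z)\ge N+s$.

The $dx_j$ have rank $d$, so $d-s$ of them are independent modulo the $dr_i$. Each $dz_i$ is a multiple of $dr_i$. The differential of an element algebraic over a field lies in the span of the differentials of its generators. Hence each of these $d-s$ coordinates raises the transcendence degree by one. ∎

*Proof of Proposition 5.*

**Step 1: typical fibers satisfy the hypothesis of Lemma 11.** Let $\ell=\sum a_ir_i$ with $a\in\mathbb Z^N\setminus\{0\}$. This function is not differentiable at any $y_i$ with $a_i\ne0$. It is therefore nonconstant, and by analyticity it is nonconstant on every open subset of $U$. Lemma 11 with $d=n$ shows that $z_1,\dots,z_N$ are algebraically independent over $K$.

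Suppose $\nabla\ell\wedge\nabla u\wedge\nabla A\equiv0$ on $U$. By (6), this is a polynomial identity in the $z_i$ with coefficients in $K$, so

$$(h_i-h_j)\,\nabla\ell\wedge\xi_i\wedge\xi_j\equiv0\qquad(1\le i<j\le3).$$

Here $h_i\not\equiv h_j$, since $h$ is a nonconstant rational function. So, off the plane through the three atoms, $\nabla\ell$ lies in each of the three planes spanned by two of $\xi_1,\xi_2,\xi_3$. These planes meet only in $0$, which contradicts the fact that $\ell$ is nonconstant.

A nonzero analytic function has a null zero set, and there are countably many $\ell$. Thus almost every $x_0\in U$ satisfies

$$\rho_1(x_0)\ne\rho_2(x_0),\qquad (\nabla\ell\wedge\nabla u\wedge\nabla A)(x_0)\ne0\quad\text{for all }\ell .$$

Fix such a point. The germ $\Sigma$ of the fiber through $x_0$ is an analytic submanifold of dimension $n-2$, and no $\ell$ is constant on it. We show that $x_0$ is nondegenerate.

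**Step 2: all relations on $\Sigma$ come from two linear ones.** Define the affine space

$$\Lambda=\Big\{T\in K^N:\ \sum T_i=u(x_0),\ \ \sum\rho_iT_i=A(x_0)\Big\}.$$

By (5), the $z_i$ satisfy these two equations on $\Sigma$. Since $\rho_1(x_0)\neq\rho_2(x_0)$, they can be solved for $z_1$ and $z_2$. The field in Lemma 11 is thus algebraic over the field generated by the $n+N-2$ restrictions of

$$x_1,\dots,x_n,\ z_3,\dots,z_N .$$

Its transcendence degree is at least $N+n-2$, so these restrictions are algebraically independent.

In particular, restriction to $\Sigma$ is injective on $\mathbb C[x]$. It is then injective on $\mathcal R$, because every nonzero ideal of a domain integral over $\mathbb C[x]$ contains a nonzero element of $\mathbb C[x]$. So $K$ embeds in the meromorphic germs on $\Sigma$, and $z_3,\dots,z_N$ remain algebraically independent over it. Eliminating $T_1$ and $T_2$, we conclude:

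$$
\text{if }H\in K[T_1,\dots,T_N]\text{ and }H(z)=0\text{ on }\Sigma,\text{ then }H=0\text{ on }\Lambda. \tag{7}
$$

**Step 3: degeneracy gives a further relation.** Suppose $x_0$ is degenerate. Then for some $c\in\mathbb R^4\setminus\{0\}$, all derivatives $X_{I_1}\cdots X_{I_m}(c\cdot\mathbf f)$ with $m\geq1$ vanish at $x_0$. The $X_I$ span the tangent bundle of $\Sigma$, and $c\cdot\mathbf f$ is analytic. So $c\cdot\mathbf f$ equals a constant $c_0$ on $\Sigma$.

Put $\alpha(T)=\sum T_i\xi_i$ and $\beta(T)=\sum h_iT_i\xi_i$. By (2) and (5), we have $H(z)=0$ on $\Sigma$ for

$$
H(T)=c_1\sum_i\big(1-(\kappa-2)h_i\big)T_i+c_2\,\alpha\cdot\alpha+c_3\,\alpha\cdot\beta+c_4\,\beta\cdot\beta-c_0 .
$$

The vector

$$\tau=(\rho_2-\rho_3,\ \rho_3-\rho_1,\ \rho_1-\rho_2,\ 0,\dots,0)$$

satisfies $\sum\tau_i=\sum\rho_i\tau_i=0$. By (7), for $T\in\Lambda$ the polynomial $t\mapsto H(T+t\tau)$ is zero. Its quadratic coefficient gives

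$$
c_2|\alpha(\tau)|^2+c_3\,\alpha(\tau)\cdot\beta(\tau)+c_4|\beta(\tau)|^2=0. \tag{8}
$$

This is an identity in $K$, so it holds at every point of $U$.

**Step 4: the relation is impossible.** Evaluate (8) on the hyperplane where $r_1=r_2=:r$. There

$$\alpha(\tau)=(\rho(r)-\rho(r_3))(y_2-y_1),\qquad \beta(\tau)=h(r)\,\alpha(\tau),$$

and so

$$\big(\rho(r)-\rho(r_3)\big)^2\big(c_2+c_3h(r)+c_4h(r)^2\big)=0 .$$

Since the three atoms are not collinear, $r_3^2-r^2$ is a nonconstant affine function on this hyperplane. Follow a ray along which it tends to infinity. By (1), $\rho$ is injective for large arguments, so the first factor is eventually nonzero. Also by (1), $h(r)$ takes infinitely many values along the rest of the ray. Therefore $c_2=c_3=c_4=0$, and $c_1\neq0$.

Since $\kappa>2$, the linear coefficient of $H(T+t\tau)$ now gives $\sum h_i\tau_i=0$. This says that

$$\det\begin{pmatrix}1&\rho(r_1)&h(r_1)\\1&\rho(r_2)&h(r_2)\\1&\rho(r_3)&h(r_3)\end{pmatrix}=0$$

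for $(r_1,r_2,r_3)$ in an open set. Fix $r_2,r_3$ with $\rho(r_2)\ne\rho(r_3)$ and vary $r_1$. The rational functions $1,\rho,h$ are then linearly dependent on an interval, hence on $(0,\infty)$. This contradicts (1). ∎

## Appendix B: Classification for Low-Dimensional Supports

Let $n\ge2$ and let $k$ have an exponential tail. For a compactly supported finite signed measure $\mu$, the function $M_\mu(\xi)=\int e^{\xi\cdot y}\,d\mu(y)$ is entire on $\mathbb C^n$.

For a unit vector $\omega$ and bounded $x,y$, we have $|x+R\omega-y|=R+\omega\cdot(x-y)+O(1/R)$. Hence, for compactly supported $p$,

$$
b_p(x+R\omega)\longrightarrow\nabla\log M_p(\omega)\qquad(R\to\infty), \tag{9}
$$

uniformly in $\omega$ and locally uniformly in $x$.

**Lemma 12.** *If $p,q$ are compactly supported and $V_{p,q}$ is conservative, then there are $c>0$ and $a\in\mathbb R^n$ with $M_p(\omega)=c\,e^{a\cdot\omega}M_q(\omega)$ for all unit vectors $\omega$.*

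*Proof.* Let $L=\log(M_p/M_q)$ on $\mathbb R^n$. By (9), the conservative fields $V_{p,q}(Rx)$ converge to $W(x)=(\nabla L)(x/|x|)$, locally uniformly on $\mathbb R^n\setminus\{0\}$. So $W$ has a symmetric Jacobian. It is also homogeneous of degree zero, which gives

$$\nabla(x\cdot W)=W+(x\cdot\nabla)W=W .$$

Taking tangential components on the unit sphere, which is connected, we obtain

$$L(\omega)=C+\omega\cdot\nabla L(\omega)\qquad(|\omega|=1) \tag{10}$$

for a constant $C$.

Fix orthonormal vectors $e_1,e_2$ and complexify their great circle:

$$\omega(\zeta)=\frac{\zeta+\zeta^{-1}}2\,e_1+\frac{\zeta-\zeta^{-1}}{2i}\,e_2,\qquad\zeta\in\mathbb C\setminus\{0\}.$$

Set $m_p=M_p\circ\omega$, $m_q=M_q\circ\omega$ and

$$g=C+\frac{\omega\cdot\nabla M_p(\omega)}{m_p}-\frac{\omega\cdot\nabla M_q(\omega)}{m_q}.$$

The function $g$ is meromorphic on $\mathbb C\setminus\{0\}$. By (10), it equals $L\circ\omega$ on the unit circle. By the identity theorem, $e^g=m_p/m_q$ off a discrete set. A pole of $g$ would be an essential singularity of $e^g$, whereas $m_p/m_q$ is meromorphic. So $g$ has no poles, and we may write $g=\sum_{j\in\mathbb Z}g_j\zeta^j$.

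We bound $g$ as in the proof of Hadamard's factorization theorem. Let $R\ge1$. Compact support gives $\log^+|m_p|=O(R)$ on $|\zeta|=R$. The mean of $\log|m_p|$ over this circle is a finite convex function of $\log R$, so it is at least $-O(1+\log R)$. The mean of $\big|\log|m_p|\big|$ is therefore $O(R)$, and likewise for $m_q$.

Since $\operatorname{Re}g=\log|m_p|-\log|m_q|$, its Fourier coefficients on this circle satisfy

$$\big|g_jR^j+\overline{g_{-j}}\,R^{-j}\big|=O(R).$$

Thus $g_j=0$ for $j\ge2$. As $g$ is real on the unit circle, $g_{-j}=\overline{g_j}$. So $L$ is affine on every great circle.

The even part of $L$ on the sphere is then constant on each great circle, hence constant. The odd part, extended homogeneously with degree one, is linear on every plane through the origin, hence linear. So $L$ is affine on the sphere. ∎

The next lemma is a standard uniqueness argument from potential theory. It uses Malgrange's division theorem [12, Theorem 7.3.2]: *for a compactly supported distribution $\mu$ and a nonzero polynomial $S$, the equation $S(D)\eta=\mu$ has a compactly supported solution if and only if $\hat\mu/S$ is entire.*

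**Lemma 13.** *Let $\mu$ be a finite signed measure supported in a compact set $E$ with $\mathcal H^{n-1}(E)=0$. If $M_\mu$ vanishes on the unit sphere, then $\mu=0$.*

*Proof.* Every point of the quadric $Q=\{\xi\in\mathbb C^n:\xi\cdot\xi=1\}$ has the form $e_1\cosh s+ie_2\sinh s$, with $s$ real and $e_1,e_2$ orthonormal. It therefore lies on a complexified great circle, so $M_\mu=0$ on $Q$. The differential of $1-\xi\cdot\xi$ does not vanish on $Q$, so $M_\mu/(1-\xi\cdot\xi)$ is entire.

Since $\hat\mu(\zeta)=M_\mu(-i\zeta)$, the division theorem gives a compactly supported $\eta$ with $(1-\Delta)\eta=\mu$. Taking Fourier transforms shows that $\eta=G_1*\mu\in L^1$. Off $E$ we have $\Delta\eta=\eta$, so $\eta$ is real-analytic there.

The open set $\mathbb R^n\setminus E$ is connected. Indeed, for distinct $x,x'\notin E$, the projection of $E$ along $x'-x$ has zero $(n-1)$-dimensional measure. So arbitrarily small translates of the segment $[x,x']$ avoid $E$.

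Since $\eta$ vanishes near infinity, it vanishes on all of $\mathbb R^n\setminus E$, and hence almost everywhere. Thus $\mu=0$. ∎

*Proof of Theorem 8.* In the two listed cases the field is constant, hence conservative.

Conversely, suppose $V_{p,q}$ is conservative. Take $c$ and $a$ from Lemma 12, and let $q_a$ be the translate of $q$ by $a$. Lemma 13 applies to $p-cq_a$ and gives $p=cq_a$. Comparing masses gives $p=q_a$. If $a=0$, we are done.

Suppose $a\ne0$. Then $V_{p,q}(x)=b_q(x-a)+a-b_q(x)$. So the circulation of $b_q$ around a closed curve $\gamma$ equals its circulation around $\gamma-a$, and hence around $\gamma-ja$ for every $j\in\mathbb N$. By (9), $b_q(\cdot-ja)$ converges uniformly on $\gamma$ to a constant vector. The circulation is therefore zero.

Thus $b_q=V_{q,\delta_0}$ is conservative. Applying Lemmas 12 and 13 to the pair $(q,\delta_0)$ in the same way shows that $q$ is a translate of $\delta_0$. Hence both $q$ and $p=q_a$ are point masses. ∎
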